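# Exact Convergence Rates for Marginal Maximum Entropy Density Estimates with Bounded Partition Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Marginal maximum entropy (MME) partitioning cuts each cell at its marginal quantiles until fewer than $\xi$ of the $N$ observations remain in it. We analyze the resulting density estimate when the partition sizes are bounded and are chosen without inspecting the positions of the points in the cell. The estimate is strongly $L_1$ consistent for all densities on $\mathbb R^d$ if and only if $\xi\to\infty$ and $\xi/N\to0$. Over Hölder densities on the unit cube, with exponent $\beta\le1$ and constant at least 15, its worst-case $L_1$ risk has exact order $\xi^{-1/2}+(\xi/N)^{\beta/(d+d\beta)}$. When arbitrary stopping and pruning rules are allowed, the best risk over this class has exact order $N^{-\beta/(d+\beta\max(d,2))}$. Such partitions can therefore attain the minimax rate for this class if and only if $d\le2$.

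**Index Terms**—Marginal maximum entropy, recursive partitioning, density estimation, universal consistency, minimax rate, stopping rule.

## 1 INTRODUCTION

Recursive partitioning at marginal quantiles is used in pattern discovery [2] and in the estimation of mutual information [3]. Chau [1] argued that the resulting marginal maximum entropy (MME) density estimate is pointwise consistent in mean square for bounded continuous densities. He left open its rate of convergence and its sensitivity to noise. His argument treats the subcells of a split as having equal counts and volumes, and it places no condition on the stopping threshold $\xi$. We will see that a condition is needed: with a fixed threshold, the estimate is inconsistent for every density.

Lugosi and Nobel [4] give general sufficient conditions for $L_1$ consistency of data-driven histograms. For median trees, which cut one axis at a time, classification consistency [5, Sec. 20.3] and confidence bounds for cell probabilities [6] are known. The related nearest neighbor density estimate is minimax for Lipschitz densities bounded away from zero [7]. In regression, recent work shows that elongated cells [8] and stopping by leaf size [9] can spoil pointwise rates. To our knowledge, neither the risk of the MME estimate nor the best risk obtainable by pruning its tree has been determined.

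This paper determines both, for bounded partition sizes chosen as in Section 2. Consider Hölder densities on the unit cube with exponent $\beta\le1$ and constant at least 15, so that they may approach zero. Their minimax $L_1$ rate is $N^{-\beta/(d+2\beta)}$ [10], [11]. With its best threshold, the basic algorithm has the slower rate $N^{-\beta/(d+(d+2)\beta)}$. Stopping by side length improves this to $N^{-\beta/(d+\beta\max(d,2))}$, and no other stopping rule does better. The upper and lower bounds agree up to constant factors.

Section 2 specifies the algorithm. Section 3 gives finite sample bounds for all densities and characterizes consistency. Section 4 establishes the exact rates, and Section 5 treats tuning, noise, and classification.

## 2 THE MME CRITERION AND RECURSIVE PARTITIONING

The sample space $\Omega$ is either $(0,1]^d$ or $\mathbb R^d$. The observations $X_1,\dots,X_N$ are independent with law $P$ and density $f$, which is set to zero outside $\Omega$. Almost surely, there are no ties in any coordinate.

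As in [1], cells are called *events*. They are rectangles $A=\prod_j(a_j,b_j]$, possibly unbounded. We write $n(A)$ for the number of observations in $A$, $v(A)$ for its volume, and $h_j(A)$ for its $j$th side length. Put $h(A)=\max_jh_j(A)$ and $\hat P(A)=n(A)/N$. The norm on $\mathbb R^d$ is the maximum norm. An integer $q\ge2$ is fixed throughout.

**Definition 1 (MME Split).** *Let $n=n(A)$ and $2\le Q\le\min(q,n)$. On each axis, rank the observations in $A$ and cut at those of ranks $\lfloor in/Q\rfloor$, $i=1,\dots,Q-1$. These observations are called pivots. The cuts on one axis divide $A$ into $Q$ slabs. The cuts on all axes together divide $A$ into $Q^d$ children.*

Each slab holds $\lfloor n/Q\rfloor$ or $\lceil n/Q\rceil$ observations, but the children may have very unequal counts. The partition size $Q$ may be any measurable function of $N$, the tuning parameters, the rectangle $A$, its depth, and $n(A)$. When trees with different stopping rules are compared, the rule for $Q$ is held fixed.

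**Recursive Partitioning with Two Stopping Parameters**

> Fix an integer $2\le\xi\le N$ and a number $0\le\delta<1$. Call Partition($\Omega$).
>
> *Procedure* Partition($A$)
>
> If $n(A)<\xi$ or $h(A)\le\delta$, declare $A$ final.
>
> Otherwise, apply an MME split to $A$ and call Partition on each child.

On a final event $B$, the estimate is

$$\hat f(x)=\frac{n(B)}{Nv(B)},\tag{1}$$

read as zero if $v(B)=\infty$. The case $\delta=0$ is the *basic algorithm* of [1], and its estimate is denoted by $\hat f_\xi$. The case $\xi=2$, $\delta>0$ is the *side length rule*, and its estimate is denoted by $\tilde f_\delta$.

**Definition 2 (Smoothness).** *The $L_1$ modulus of $f$ is*
$$\omega(\rho)=\sup_{\|y\|\le\rho}\int|f(x+y)-f(x)|\,dx.$$
*For $0<\beta\le1$, the class $\mathcal H(\beta,L)$ consists of the densities on the unit cube that satisfy $|f(x)-f(y)|\le L\|x-y\|^\beta$ there.*

Every density has $\omega(\rho)\to0$ as $\rho\to0$. A member of $\mathcal H(\beta,L)$ is bounded by $1+L$, so it has $\omega(\rho)\le(L+2d(1+L))\rho^\beta$ for $\rho\le1$.

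Unless stated otherwise, positive constants $c,C,N_0$ depend only on $d$ and $q$, and in Section 4 also on $\beta$ and $L$. They may change between occurrences. The symbol $\asymp$ means equality up to such factors.

## 3 ASYMPTOTIC CONSISTENCY

The argument has four stages. We control the geometry of the tree (Proposition 1), the approximation error (Proposition 2), the sampling error (Proposition 3), and the estimate at a single point (Proposition 4).

Let $w(A)=\max(n(A)-1,0)$ and $\gamma=1-1/d$, with $0^0=1$. For $k\ge0$, let $\mathcal A_k$ be the set of split events with $2^k\le w(A)<2^{k+1}$. Let $K$ be the number of final events, and put

$$S=\sum_{A\text{ split}}\sqrt{n(A)},\qquad D=\sum_{B\text{ final}}|\hat P(B)-P(B)|.$$

Inequality (2) below is a weighted form of the hyperplane crossing bound for $k$-d trees [12]. A related averaging of side lengths is used in [5, Sec. 20.3].

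**Proposition 1 (Size and Shape).**

1. *Each $\mathcal A_k$ consists of disjoint events. Moreover, $S\le CN\xi^{-1/2}$, $K\le\min(CN/\xi,\,q^dS)$, and $\sum_{A\ni x,\,A\text{ split}}n(A)^{-1/2}\le C\xi^{-1/2}$ for every $x$.*

2. *Let $\mathcal B$ be a family of disjoint events of the tree. For every axis $j$ and real $t$,*
$$\sum_{B\in\mathcal B:\ B\cap\{x_j=t\}\ne\emptyset}w(B)^\gamma\le N^\gamma.\tag{2}$$

3. *Let $0<\rho\le1\le R$. If every $B\in\mathcal B$ meets $[-R,R]^d$ and has $h(B)>\rho$, then*
$$\sum_{B\in\mathcal B}w(B)^\gamma\le4dRN^\gamma/\rho.\tag{3}$$

**Proof.** The children $B$ in a slab $T$ of $A$ satisfy

$$\sum_{B\subset T}w(B)\le n(T)-1\le w(A)/Q.\tag{4}$$

Thus $w$ is at least halved in each generation, and the members of $\mathcal A_k$ are disjoint. They satisfy $2^k<n(A)\le2^{k+1}$. Hence $|\mathcal A_k|\le N2^{-k}$, and $\mathcal A_k$ is empty unless $2^{k+1}\ge\xi$. Also, $K$ is at most $q^d$ times the number of splits. Summing geometric series gives item 1.

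A slab has $Q^{d-1}$ children, so concavity and (4) give

$$\sum_{B\subset T}w(B)^\gamma\le Q^{(d-1)(1-\gamma)}\big(w(A)/Q\big)^\gamma=w(A)^\gamma.\tag{5}$$

The hyperplane $x_j=t$ meets at most one slab of axis $j$ in each split event. Induction from the bottom of the tree proves (2).

In item 3, some side of each $B$ covers a length of at least $\rho$ in $[-2R,2R]$. Integrating (2) over this interval and summing over $j$ gives (3). □

**Proposition 2 (Approximation Error).** *For every $\rho>0$,*

$$\|\hat f-f\|_1\le D+C\omega(\rho)+2\sum_{B\text{ final},\ h(B)>\rho}\min\big(P(B),\hat P(B)\big).\tag{6}$$

**Proof.** Let $U$ and $V$ be independent and uniform on $[-\rho,\rho]^d$ and $[-2\rho,2\rho]^d$. Put
$$g(x)=Ef(x+U),\qquad G(x)=2^dE|f(x+U)-f(x+V)|.$$
If $\|y\|\le\rho$, the density of $y+U$ is at most $2^d$ times that of $V$. Since also $\omega(3\rho)\le3\omega(\rho)$,

$$|g(x+y)-g(x)|\le G(x)\quad(\|y\|\le\rho),\qquad\int(|f-g|+G)\le C\omega(\rho).\tag{7}$$

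If $h(B)\le\rho$, comparing $f$ and its average on $B$ with $g$ and its average gives

$$\int_B|\hat f-f|\le|\hat P(B)-P(B)|+\int_B(2|f-g|+G).$$

On any other final event, the error is at most $\hat P(B)+P(B)$, which equals $|\hat P(B)-P(B)|+2\min(P(B),\hat P(B))$. Summation proves (6). □

The sampling error is handled by the conditioning argument for statistically equivalent blocks [13], [6]. Process the events in breadth-first order. Just before $A$ is processed, let $\mathcal F_A$ record the events generated so far, the indices of the observations in each, and the indices and values of the pivots. Whether $A$ is split, and with which $Q$, is determined by $\mathcal F_A$. Sums over the tree are understood as sums over all possible addresses, with unused addresses contributing zero.

*Given $\mathcal F_A$, the nonpivot observations are independent, and each follows $P$ conditioned on its current event.* This holds by induction. Once the new pivots and the assignment of indices to children are specified, the ranks of the pivots are determined. The only constraint on each remaining observation is then that it lie in its assigned child.

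Every earlier pivot in $A$ lies on an upper face of $A$, so there are at most $d$ of them. Also, every occupied event has $P(A)>0$ almost surely, because the observations are Lebesgue density points of $\{f>0\}$.

For a split event $A$, define

$$Z_A=\max_B\left|n(B)-n(A)\frac{P(B)}{P(A)}\right|,$$

where $B$ ranges over its children and slabs. Kiefer and Wolfowitz [14] proved that the empirical distribution function $F_m$ of $m$ independent vectors with distribution function $F$ satisfies $\Pr(\sqrt m\sup|F_m-F|>t)\le Ce^{-ct^2}$, with constants depending only on $d$. The probability of a rectangle is a signed sum of $2^d$ values of $F$, and the earlier pivots contribute at most $d$ to $Z_A$. Therefore,

$$\Pr\big(Z_A>t\sqrt{n(A)}\mid\mathcal F_A\big)\le Ce^{-ct^2}.\tag{8}$$

Put $\epsilon_A=(Z_A+1)/n(A)$. Every slab $T$ and child $B$ of $A$ satisfy

$$\left|\frac{P(T)}{P(A)}-\frac1Q\right|\le\epsilon_A,\qquad\left|\frac{n(B)}{n(A)}-\frac{P(B)}{P(A)}\right|\le\epsilon_A.\tag{9}$$

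Let $\epsilon(x)$ be the sum of $\epsilon_A$ over the split events containing $x$. By (8) and Proposition 1,

$$E\,\epsilon(x)\le C\xi^{-1/2}.\tag{10}$$

**Proposition 3 (Sampling Error).** *For every density, $ED\le C\,ES/N\le C\xi^{-1/2}$, and*
$$\Pr(D>C\xi^{-1/2}+t)\le\exp(-cNt^2/\ln N),\qquad t>0.$$
*For the basic algorithm with $N\ge N_0$, every density also satisfies $ED\ge c\xi^{-1/2}$.*

**Proof.** For a child $B$ of $A$,

$$n(B)-NP(B)=\left[n(B)-n(A)\frac{P(B)}{P(A)}\right]+\frac{P(B)}{P(A)}\big[n(A)-NP(A)\big].$$

Splitting $A$ therefore raises the total discrepancy $\sum|n(B)-NP(B)|$ by at most $q^dZ_A$. The discrepancy starts at zero, so $ND\le q^d\sum_AZ_A$. The bound on $ED$ follows from (8).

For $s\ge0$, (8) also gives
$$E[e^{sZ_A}\mid\mathcal F_A]\le\exp\big(Cs\sqrt{n(A)}+Cs^2n(A)\big).$$
Each $Z_A$ is known once $A$ is split. By Proposition 1, $S\le CN\xi^{-1/2}$ and $\sum_An(A)\le CN\ln N$. Successive conditioning thus yields
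$$E\exp\Big(s\sum_AZ_A\Big)\le\exp\big(CsN\xi^{-1/2}+Cs^2N\ln N\big).$$
Markov's inequality, optimized in $s$, proves the tail bound.

For the lower bound, let $\xi_0$ be a large integer constant and let $N\ge\xi_0$. Coarsening a partition cannot increase $D$, so we may assume $\xi\ge\xi_0$. Stop the tree at the larger threshold $\Lambda\xi$, and let $\mathcal B$ be the resulting final events that hold at least $\xi$ observations. If $\Lambda\xi>N$, this means $\mathcal B=\{\Omega\}$. By Proposition 1, the other events hold at most $CN/\Lambda$ observations in total. Fix the integer $\Lambda$ so that this is at most $N/2$.

Each $A\in\mathcal B$ is split in the original tree, and membership in $\mathcal B$ is determined by $\mathcal F_A$. Let $T$ be the first slab of $A$ on axis 1. Write $n=n(A)$, $k=n(T)=\lfloor n/Q\rfloor$, and $\theta=P(T)/P(A)$. Then

$$k-n\theta=(1-\theta)\big[n(T)-NP(T)\big]-\theta\big[n(A\setminus T)-NP(A\setminus T)\big].$$

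Both $T$ and $A\setminus T$ are unions of final events, so $ND\ge\sum_{A\in\mathcal B}|k-n\theta|$.

Put $u=k/n-n^{-1/2}$, which lies in $[1/(4q),1/2]$ when $\xi_0$ is large. Given $\mathcal F_A$, count the nonpivot observations in $A$ that lie below the $u$-quantile of the first marginal of $P(\cdot\mid A)$. This count is binomial, with mean at least $k-\sqrt n-d$ and variance at least $cn$. By the Berry–Esseen theorem, it reaches $k$ with probability at least $c$ when $\xi_0$ is large. In that case, $\theta\le u$ and $k-n\theta\ge\sqrt n$. Consequently,

$$N\,ED\ge c\,E\sum_{A\in\mathcal B}\sqrt{n(A)}\ge\frac{cN}{2\sqrt{\Lambda\xi}}.\qquad\square$$

The next proposition recovers the mean square conclusion of [1], at points of positive density, under conditions on the threshold.

**Proposition 4 (Pointwise Behavior).** *Let $\Omega$ be the unit cube. Suppose that $f$ is bounded, and is continuous and positive at $x$. If $\xi\to\infty$ and $\xi/N\to0$, then $E(\hat f_\xi(x)-f(x))^2\to0$.*

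**Proof.** Constants in this proof may depend on $f$ and $x$. Choose $r\in(0,1]$ such that $f\ge f(x)/2$ at all points of $\Omega$ within distance $r$ of $x$. Any event $A\ni x$ has at least a fraction $r^d$ of its volume in this neighborhood. Hence $c\le P(A)/v(A)\le C$.

For a split event $A\ni x$, let $B$ be its child containing $x$, and let $\theta_A$ be the least value of $P(T)/P(A)$ over its slabs. Since $f$ is bounded, every slab has relative width $v(T)/v(A)\ge c\theta_A$. It follows that

$$P(B)/P(A)\ge c\theta_A^d,\qquad h(B)\le(1-c\theta_A)h(A).\tag{11}$$

Define $W_A=n(B)P(A)/(n(A)P(B))$. Then $|W_A-1|\le C\epsilon_A\theta_A^{-d}$. If $B_x$ is the final event containing $x$,

$$\hat f_\xi(x)=\frac{P(B_x)}{v(B_x)}\prod_{A\ni x,\ A\text{ split}}W_A.$$

By (10), $\epsilon(x)\to0$ in probability. When $\epsilon(x)$ is small, (9) and (11) give $\theta_A\ge1/(2q)$ and $n(B)\ge c\,n(A)$ along the whole path. Since $n(B_x)<\xi$, the path has at least $c\ln(N/\xi)$ steps. Thus $h(B_x)\to0$ and $\prod W_A\to1$ in probability, and so $\hat f_\xi(x)\to f(x)$ in probability.

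It remains to bound the fourth moment. When $n=n(A)$ is large, each slab holds at least $s=\lfloor n/q\rfloor-d\ge1+n/(2q)$ observations that were not earlier pivots. Among at most $n$ independent uniform variables, some $s$ lie in an interval of length $t$ with probability at most $n2^nt^{s-1}$. Applying the conditional marginal distribution functions, we obtain

$$\Pr(\theta_A\le t\mid\mathcal F_A)\le d\,(16^qt)^{n/(2q)},\qquad0<t\le1.$$

Hence $E[\theta_A^{-8d}\mid\mathcal F_A]\le C$ for large $n$. By (8) and the Cauchy–Schwarz inequality, $E[|W_A-1|^4\mid\mathcal F_A]\le Cn^{-2}$, and so $E[W_A^4\mid\mathcal F_A]\le\exp(Cn^{-1/2})$.

The running product of $W_A^4\exp(-Cn(A)^{-1/2})$ along the path is therefore a supermartingale. By Proposition 1, $E\prod W_A^4\le\exp(C\xi^{-1/2})$. Bounded fourth moments and convergence in probability imply convergence in mean square. □

We can now assemble the consistency result.

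**Theorem 1 (Consistency).** *For every density $f$, all $N\ge N_0$, $2\le\xi\le N$, and $0<\rho\le1\le R$,*

$$\frac c{\sqrt\xi}\le E\|\hat f_\xi-f\|_1\le C\left[\frac1{\sqrt\xi}+\omega(\rho)+\frac R\rho\Big(\frac\xi N\Big)^{1/d}+\Pr(\|X_1\|>R)\right].\tag{12}$$

*For a deterministic sequence $\xi=\xi_N$, the following hold.*

1. *If $\xi\to\infty$ and $\xi/N\to0$, then $\|\hat f_\xi-f\|_1\to0$ almost surely and in mean, for every $f$.*
2. *If $\xi\not\to\infty$, then $L_1$ convergence in probability fails for every $f$. Pointwise convergence in probability also fails on a set of positive $P$-measure.*
3. *If $\xi/N\not\to0$, then both failures occur for $f(x)=2x_1$ on the unit cube.*

**Proof.** In the last sum of (6), the events that miss $[-R,R]^d$ contribute at most $\Pr(\|X_1\|>R)$. Every final event has $n(B)\le1+\xi^{1/d}w(B)^\gamma$. By (3), the remaining events contribute at most $K/N+4d(R/\rho)(\xi/N)^{1/d}$. Propositions 1 and 3 now give the upper bound.

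Under the conditions of item 1, the Borel–Cantelli lemma gives $D\to0$ almost surely. The other terms have deterministic bounds. Letting $N\to\infty$, and then $\rho\to0$ and $R\to\infty$, proves item 1.

For the lower bound, sum over final events to get

$$\|\hat f_\xi-f\|_1\ge J:=\sum_{B\text{ bounded}}|\hat P(B)-P(B)|+\sum_{B\text{ unbounded}}P(B).$$

Both measures have total mass one, so the unbounded events have total empirical mass at most $J$. Hence $D\le2J$, and Proposition 3 applies.

The $L_1$ error is at most 2, so its convergence in probability implies convergence in mean. Also, $\|\hat f_\xi-f\|_1\le2\int(f-\hat f_\xi)_+$. By dominated convergence, pointwise convergence in probability at $P$-almost every point would likewise imply $L_1$ convergence in mean. This proves item 2.

For item 3, the estimate has at most $K$ constant pieces on a line parallel to axis 1. A piece of length $a$ incurs an error of at least $a^2/2$. The total error is therefore at least $1/(2K)\ge c\xi/N$. □

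## 4 RATES OF CONVERGENCE

From now on, $\Omega$ is the unit cube and $0<\beta\le1$. We first show that the approximation terms in (12) cannot be improved. The example is a band of low density, in which events stay long on one axis while their observations are used up by cuts on the others.

**Proposition 5 (Limited Resolution).** *For $N\ge N_0$ and $2\le\xi\le N$, there is an $f\in\mathcal H(\beta,15)$ with the following property. Every estimate $\varphi$ that is constant on each final event of the basic algorithm satisfies*
$$E\|\varphi-f\|_1\ge c(\xi/N)^{\beta/(d+d\beta)}.$$

**Proof.** Let $\xi_0$ be a large integer constant, let $N\ge\xi_0$, and put

$$\xi'=\max(\xi,\xi_0),\quad\sigma=(\xi'/N)^{1/d},\quad m=\lceil C_1\sigma^{-1/(1+\beta)}\rceil,\quad\lambda=(2m)^{-\beta}.$$

The constant $C_1$ is chosen below, large enough in particular that $\lambda\le1/2$. Take $f(x)=\psi(x_1)$, where

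$$\psi(t)=\begin{cases}\lambda\,(2+\sin4\pi mt),&t\le1/2,\\2\lambda+8(1-2\lambda)(t-1/2),&t>1/2.\end{cases}$$

This is a positive density with Hölder constant at most $2\pi+8<15$. The band $x_1\le1/2$ has probability $\lambda$ and consists of $m$ periods.

Consider the tree with threshold $\xi'$. Let $\ell_j(A)$ be the marginal probability of the $j$th side of $A$. Since $P$ is a product measure, a child $B$ of $A$ satisfies $P(B)/P(A)=\prod_j\ell_j(B)/\ell_j(A)$, and each factor is the conditional probability of a slab. Fix $x$. If $\epsilon(x)\le\eta$ for a small constant $\eta$, then (9) gives, along the path of $x$,

$$\frac{\ell_1(B)}{\ell_1(A)}=Q^{-1}e^{O(\epsilon_A)},\qquad\frac{n(B)}{n(A)}=Q^{-d}e^{O(\epsilon_A)}.$$

Multiplying along the path shows that the final event $B_x$ has $\ell_1(B_x)^d\ge c\,n(B_x)/N$. The last step alone shows that $n(B_x)\ge c\xi'$. Hence $\ell_1(B_x)\ge c_1\sigma$, where $c_1$ depends only on $d$ and $q$. Call a final event *wide* if it satisfies this inequality. By (10), we can fix $\xi_0$ so that each $x$ lies in a wide event with probability at least $1/2$.

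Now fix a line parallel to axis 1. The expected number of periods whose midpoints on this line lie in wide events is at least $m/2$. At most $\lambda/(c_1\sigma)+1$ wide events meet the line within the band.

Each such event contributes at most $\xi_0+1$ break points of $\varphi$ on the line, counting its two ends. Indeed, it is subdivided in the original tree only if $\xi<\xi_0$. In that case it holds fewer than $\xi_0$ observations, and all later cuts pass through them.

For large $C_1$, the number of these break points is at most

$$(\xi_0+1)\left(\frac\lambda{c_1\sigma}+1\right)\le(\xi_0+1)\left(\frac1{c_1C_1^{1+\beta}}+\frac1{C_1}\right)m\le\frac m4.$$

If the midpoint of a period lies in a wide event and its interior contains none of these points, then $\varphi$ is constant on that interior. The expected number of such periods is at least $m/4$. On each of them, the best constant is $2\lambda$ and the error is at least $\lambda/(\pi m)$. Integration over all lines gives $E\|\varphi-f\|_1\ge\lambda/(4\pi)\ge c\sigma^{\beta/(1+\beta)}$. □

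**Theorem 2 (Exact Risk of the Basic Algorithm).** *For $L\ge15$, $N\ge N_0$, and $2\le\xi\le N$,*

$$\sup_{f\in\mathcal H(\beta,L)}E\|\hat f_\xi-f\|_1\asymp\xi^{-1/2}+(\xi/N)^{\beta/(d+d\beta)}.\tag{13}$$

*The minimum over $\xi$ has order $N^{-\beta/(d+(d+2)\beta)}$ and is attained, up to a constant factor, at $\xi\asymp N^{2\beta/(d+(d+2)\beta)}$. If $f\in\mathcal H(\beta,L)$ also satisfies $f\ge a>0$, its risk is at most $Ca^{-1}[\xi^{-1/2}+(\xi/N)^{\beta/d}]$.*

**Proof.** The upper bound in (13) is (12) with $R=1$ and $\rho=(\xi/N)^{1/(d+d\beta)}$. The lower bound combines (12) and Proposition 5. Balancing the two terms gives the minimum.

If $f\ge a$, then $v(B)\le P(B)/a$ and $\hat P(B)\le(1+w(B))/N$. Summing over final events,

$$\|\hat f_\xi-f\|_1\le D+L\sum_Bv(B)h(B)^\beta\le D+\frac La\left[D+\frac KN+\sum_B\frac{w(B)}Nh(B)^\beta\right].$$

Integrating (2) over $(0,1]$ and using $w(B)\le\xi$ gives $\sum_Bw(B)h(B)/N\le d(\xi/N)^{1/d}$. By Hölder's inequality, the last sum in the display is at most $d^\beta(\xi/N)^{\beta/d}$. Propositions 1 and 3 finish the proof. □

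Thus the basic algorithm can reach the rate $N^{-\beta/(d+2\beta)}$ for densities bounded away from zero. Over the full class it misses that rate in every dimension. We next determine how much of the loss a different stopping rule can recover.

**Proposition 6 (Stopping by Side Length).** *For every density on the unit cube, $N\ge2$, and $0<\delta<1$,*

$$E\|\tilde f_\delta-f\|_1\le C\omega(\delta)+C\begin{cases}(N\delta)^{-1/2},&d=1,\\N^{-1/d}/\delta,&d\ge2.\end{cases}\tag{14}$$

**Proof.** A final event with $h(B)>\delta$ holds at most one observation. Propositions 1–3, with $\rho=\delta$, therefore give

$$E\|\tilde f_\delta-f\|_1\le C\omega(\delta)+C\,ES/N.$$

Every split event has $h(A)>\delta$. Applying (3) to $\mathcal A_k$ gives

$$\sum_{A\in\mathcal A_k}\sqrt{n(A)}\le C\,2^{k/2}\min\big(N2^{-k},\ N^\gamma2^{-k\gamma}/\delta\big).\tag{15}$$

For $d=1$, summation gives $S\le C\sqrt{N/\delta}$. For $d\ge3$, we have $\gamma>1/2$, and summation gives $S\le CN^\gamma/\delta$.

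For $d=2$, direct summation would lose a logarithm, so we use the potential

$$\Phi(A)=\sqrt{w(A)}\sum_{j=1}^2\big(h_j(A)-\delta/4\big)_+.$$

By (5), the children of $A$ satisfy

$$\sum_B\Phi(B)\le\sqrt{w(A)}\sum_{j=1}^2\ \sum_{T\text{ slab of axis }j}\big(h_j(T)-\delta/4\big)_+\le\Phi(A).$$

Fix a longest axis $j$ of $A$. Call the split *even* if the slabs of this axis other than the widest have total width at least $\delta/4$. For an even split,
$$\sum_T\big(h_j(T)-\delta/4\big)_+\le h_j(A)-\delta/2,$$
as is seen by considering whether none, one, or several slabs have width at least $\delta/4$. The total potential then drops by at least $\delta\sqrt{w(A)}/4$. Since $\Phi(\Omega)\le2\sqrt N$ and $n(A)\le2w(A)$, the even splits contribute at most $C\sqrt N/\delta$ to $S$.

In an uneven split, the widest slab $T_1$ has width greater than $3\delta/4$. An adjacent slab $T_2$ has width less than $\delta/4$. Thus $T_1$ contains three disjoint translates of $T_2$, each shifted by less than $\delta$. By (7) with $\rho=\delta$,

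$$3P(T_2)-P(T_1)\le3\int_A(|f-g|+G).$$

No slab holds more than $2n(T_2)$ observations. Consequently,

$$\frac{n(A)}{2q}\le n(T_2)\le3n(T_2)-n(T_1)\le3N\left[\sum_{B\subset A,\ B\text{ final}}|\hat P(B)-P(B)|+\int_A(|f-g|+G)\right].$$

The members of $\mathcal A_k$ are disjoint and satisfy $\sqrt{n(A)}\le2^{-k/2}n(A)$. The uneven splits in $\mathcal A_k$ therefore contribute at most $C2^{-k/2}N(D+\omega(\delta))$ to $S$. Using this for $k\ge k_0$ and (15) for $k<k_0$, we obtain

$$S\le C(1+k_0)\sqrt N/\delta+C2^{-k_0/2}N\big(D+\omega(\delta)\big).$$

Take expectations and use $N\,ED\le C\,ES$. For a sufficiently large constant $k_0$, the term containing $D$ is at most $ES/2$. Since $S$ is bounded, it follows that $ES\le C\sqrt N/\delta+CN\omega(\delta)$. This proves (14). □

**Definition 3 (MME Estimate).** *An MME estimate is any estimate that is constant on the events of a partition produced by MME splits, with partition sizes as in Section 2. Its values and its stopping or pruning rule may depend on the whole sample in any measurable way.*

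**Theorem 3 (Best Possible Stopping Rule).** *For $L\ge15$ and $N\ge N_0$,*

$$\inf_{\varphi\text{ an MME estimate}}\ \sup_{f\in\mathcal H(\beta,L)}E\|\varphi-f\|_1\asymp N^{-\beta/(d+\beta\max(d,2))}.$$

*The side length rule with $\delta=N^{-1/(d+\beta\max(d,2))}$ attains this order. It is the minimax order if and only if $d\le2$.*

**Proof.** The upper bound follows from (14). Every MME estimate is constant on the final events of the fully grown tree, which is the tree of the basic algorithm with $\xi=2$. Proposition 5 thus gives the lower bound for $d\ge2$.

The minimax $L_1$ risk of unrestricted estimates over $\mathcal H(\beta,L)$ has order $N^{-\beta/(d+2\beta)}$ [10], [11]. This gives the lower bound for $d=1$ and the last assertion. □

## 5 IMPLICATIONS AND CONCLUSION

The rate in Theorem 3 can be reached without knowing $\beta$ or $L$. Build $\tilde f_\delta$ from half of the sample for $\delta=2^{-1},\dots,2^{-\lceil\log_2N\rceil}$, and select among these with the other half by the minimum distance method. With $k\ge2$ candidate densities and $n$ independent observations, that method has expected $L_1$ error at most three times the smallest candidate error plus $C\sqrt{\ln k/n}$ [15, Ch. 6]. The added term is $O(\sqrt{\ln\ln N/N})$, which is negligible.

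The bounds also quantify the effect of noise. Suppose that $f$ is a density on the unit cube, but the observations are drawn independently from another density $f'$ on the cube with $\|f'-f\|_1\le\alpha$. The modulus of $f'$ is at most $\omega+2\alpha$. Hence the upper bounds in (12), (13), and (14) on the error relative to $f$ increase by at most $C\alpha$.

For classification with prior probabilities $\pi_i$, estimate each class density $f_i$ separately and choose the class that maximizes $\pi_i\hat f_i$. The excess error over the Bayes rule is at most $\sum_i\pi_i\|\hat f_i-f_i\|_1$ [10, Ch. 10]. If each class sample satisfies the conditions in item 1 of Theorem 1, this classifier is strongly Bayes risk consistent for arbitrary class densities. It also inherits our upper bounds, although we do not claim that they are sharp for classification.

Our analysis does not cover unbounded partition sizes, sizes chosen from the positions of the observations within an event, or pointwise convergence at zeros of the density. Within its scope, it separates two causes of slow convergence. Stopping by a count threshold loses a power of $N$ in every dimension, and stopping by side length removes that loss. In three or more dimensions a further loss remains, which is due to the MME splits themselves and which no pruning can remove.
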